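# Faster Query-Key Learning Needs Exponentially Many Samples to Find the Relevant Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Vashisht and Ramaswamy (2026) show that a larger ratio $r$ of query-key to output-value learning rates sharpens attention on relevant tokens under population gradient flow. We show that this guarantee cannot be extended to finite training sets at polynomial cost, even under their assumptions and from their zero initialization. In a two-class instance with $m$ relevant and $n$ background tokens, we find a sharp sample threshold $e^{\Gamma(r)}$. The exponent is explicit, increases with $r$, and equals $(2\sqrt\pi+o(1))\,n/m$ for every fixed $r$. Below the threshold the training loss tends to zero, but attention settles permanently on background tokens that are independent of the label. Very slow query-key learning needs only polynomially many samples, but takes exponential time. Thus every constant ratio has an exponential cost, whereas a two-phase schedule has polynomial cost. The underlying instability is present for any number of classes and every bounded nonzero background distribution.

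## 1 Introduction

Attention weights in transformers (Vaswani et al., 2017) are often read as evidence of which tokens matter. Yet equally accurate models can attend to very different tokens (Jain and Wallace, 2019), so it matters which pattern training selects. A single attention layer has two trainable circuits (Elhage et al., 2021):

- the **query-key circuit** $W_{QK}$, trained at rate $\eta_{QK}$, scores the tokens;
- the **output-value circuit** $W_{OV}$, trained at rate $\eta_{OV}$, turns their weighted average into logits.

Vashisht and Ramaswamy (2026) identify $r=\eta_{QK}/\eta_{OV}$ as a control on the selected pattern. For orthogonal data with a zero-mean background, their Theorem 1 shows that population gradient flow moves each circuit along a line, and their Lemma 3 shows that larger $r$ gives larger scores to relevant tokens. Background tokens drop out because their mean is exactly zero. In a training set their mean is only close to zero.

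In this work, we determine how many samples are needed before this discrepancy is harmless. The two circuits amplify it together, at a rate that grows with $r$. For the simplest instance of their model, the threshold for the number $N$ of sequences per class is $\log N\sim\Gamma$, where

$$\Gamma=2\sqrt\pi\;\frac nm\left(\sqrt{1+\frac1{rn^2}}-\frac1{n\sqrt r}\right).\tag{1}$$

Theorems 1 and 2 give the two sides of this threshold and the exact conditions under which they match. Below it, mean attention on relevant tokens never exceeds a constant multiple of its initial value.

We then show that tuning the ratio cannot help. Every constant ratio needs exponentially many samples or exponential training time (Theorem 3), although training the circuits one after the other needs neither (Proposition 1). Finally, we show that the failure to follow the population line is not special to our instance (Theorem 4).

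## 2 Related Works

The closest work is Vashisht and Ramaswamy (2026). Their data model comes from Tian et al. (2023), who assume that the output layer learns faster than attention. Wang et al. (2024) also analyze joint training through a symmetric population trajectory. Our results do not contradict these population statements. We measure the cost of realizing one of them from samples.

Varre et al. (2026) prove that feedback between values and scores makes attention one-hot in a value-softmax model, given an initialization that already orders the values. The same feedback drives our instability. Here the initialization is zero, the asymmetry comes from sampling, and the issue is whether it overtakes a true signal. Chen et al. (2026) study unstable attention modes by linearizing population flow at saddles. Sakamoto and Sato (2024) study token selection under label noise. Our labels are noiseless and our example has dimension three.

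Bai et al. (2021) observed that attention weights can themselves encode the label, which they call a combinatorial shortcut. Theorem 1 gives conditions under which gradient flow converges to such a shortcut. Zhu et al. (2026) find empirically that slowing upper-layer query-key learning early in pretraining helps. Han and Ghoshdastidar (2026) prove a polynomial sample guarantee for an output-first schedule on a different task. Proposition 1 uses that known ordering as a point of comparison. We know of no earlier sample threshold in terms of $r$, or lower bound on samples and time that covers all constant ratios.

## 3 Problem Setting

We use the collapsed model of Vashisht and Ramaswamy. For context tokens forming the rows of $X$ and a query $q$, the logits are
$$W_{OV}X^\top\operatorname{softmax}(XW_{QK}\,q).$$
Their Assumptions 1–3 ask for $M$ classes with $b$ orthogonal tokens each, and a zero-mean background distribution orthogonal to these tokens. As in their proof, class tokens have unit norm and the query of a class is the average of its tokens.

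Until Section 6 we take $M=2$ and $b=1$. Let $s_+,s_-,\nu$ be orthonormal. A sequence with label $y\in\{\pm1\}$ has query $s_y$. Its context consists of $m\ge1$ copies of $s_y$ (the *relevant* tokens) and $n$ independent uniform draws from $\{\pm\nu\}$ (the *background*). Letting the query attend to itself only replaces $m$ by $m+1$.

The training set has $N$ independent sequences from each class. Both matrices start at zero and follow gradient flow on the average cross-entropy. We write $A(t)$ for the expected attention mass on the relevant tokens of a fresh sequence with a uniform label, so $A(0)=m/(m+n)$.

All limits are as $n\to\infty$. Unless declared fixed, $m,r,N$ may depend on $n$. "With high probability" means with probability tending to one. Set
$$\kappa=\frac mn,\qquad \beta=\sqrt{\frac2r},\qquad D=\frac\beta n,\qquad \rho=\sqrt{D^2+2}-D .$$
Then
$$D\rho+\rho^2/2=1,\qquad \Gamma=\sqrt{2\pi}\,\rho/\kappa.\tag{2}$$

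## 4 Sample Thresholds under Different Learning-Rate Ratios

We first reduce training to seven scalars $\vartheta=(v_\pm,u_\pm,w_\pm,z)$. Let $\theta$ be the $+$ row of $W_{OV}$ minus its $-$ row, and define
$$\beta v_y=y\,\theta^\top s_y,\qquad \beta z=\theta^\top\nu,\qquad u_y=s_y^\top W_{QK}s_y,\qquad w_y=y\,\nu^\top W_{QK}s_y.$$
For a class-$y$ sequence whose background tokens average to $\zeta y\nu$, put
$$P=\cosh w_y+\zeta\sinh w_y,\qquad \xi=\frac{\sinh w_y+\zeta\cosh w_y}{P},$$
$$a=\frac{\kappa e^{u_y}}{\kappa e^{u_y}+P},\qquad F=av_y+(1-a)z\xi .$$
In each class, $\zeta$ is an average of $n$ independent signs. Let $g(x)=1/(1+e^x)$. We write $\hat E$ for the training average and $\hat E_y$ for the average within class $y$.

**Lemma 1.** *A sequence has relevant attention $a$ and margin $\beta F$. The flow is*
$$\frac{d\vartheta}{dt}=\frac{2\eta_{OV}}\beta\,\hat E\big[g(\beta F)\nabla F\big],\tag{3}$$
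*where*
$$\begin{aligned}\partial_{v_y}F&=a,&\partial_{u_y}F&=a(1-a)(v_y-z\xi),\\ \partial_zF&=(1-a)\xi,&\partial_{w_y}F&=(1-a)\big[z(1-\xi^2)-a\xi(v_y-z\xi)\big].\end{aligned}\tag{4}$$
*On the population loss, $z=w_\pm=0$ and $(v_y,u_y,a)=(\bar v,\bar u,\bar a)$ for both classes. In the clock $d\sigma/dt=(\eta_{OV}/\beta)\,g(\beta\bar a\bar v)$,*
$$\frac{d\bar v}{d\sigma}=\bar a,\qquad\frac{d\bar u}{d\sigma}=\bar a(1-\bar a)\bar v,\qquad \bar u+\kappa(e^{\bar u}-1)=\frac{\bar v^2}2.\tag{5}$$

This population trajectory is the one in Theorem 1 of Vashisht and Ramaswamy, with $\mu_{OV}=\beta\bar v$ and $\mu_{QK}=\bar u$.

A heuristic explains (1). By (5), relevant attention stays small until $\sigma\approx\sqrt{\pi/2}/\kappa$. Meanwhile, if $\mu=\hat E\zeta$, the background coordinates roughly satisfy $dw/d\sigma=z$ and $dz/d\sigma=2(w+\mu)-2Dz$. This system grows at rate $\rho$. The sampling error, of order $(nN)^{-1/2}$, is therefore multiplied by $e^{\Gamma/2}$ before attention sharpens. The next two theorems make this precise.

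**Theorem 1 (Below the threshold).** *Fix $\varepsilon\in(0,1)$. Suppose that $\Gamma/\log n\to\infty$, $N\to\infty$, and*
$$\log N\le(1-\varepsilon)\min\{\Gamma,\;n\log2\}.$$
*With high probability the following hold.*

1. *$A(t)\le C_\varepsilon\,m/n$ for all $t\ge0$.*
2. *There is a sign $\varsigma$ such that, on every class-$y$ sequence containing the background token $\varsigma y\nu$, the attention on copies of that token tends to one and the loss tends to zero as $t\to\infty$.*

*In particular, the limits superior of $A(t)$ and of the test error are at most $2^{-n}$.*

The trained model is accurate and its attention is sharp. It uses the query to choose a background token, and then reads the label from its own choice.

**Theorem 2 (Above the threshold).** *Fix $\varepsilon,\delta\in(0,1)$ and $k>0$. Suppose that $m/n\to0$, $r\ge n^{-k}$, and $m+|\log(rn^2)|\to\infty$. There is $C=C(\delta,k)$ such that, if*
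$$\log N\ge(1+\varepsilon)\Gamma+C\log n,$$
*then with high probability there is a time at which every sequence has relevant attention at least $1-\delta$. Without the condition on $m+|\log(rn^2)|$, the same holds with $2\Gamma$ in place of $\Gamma$.*

For $m\ge6$ we have $\Gamma<n\log2$. The theorems then match, including the constant, whenever $\Gamma\gg\log n$, except when $m$ is bounded and $r\asymp n^{-2}$.

The exponent (1) is strictly increasing in $r$. It is asymptotic to $2\sqrt\pi\,n/m$ for $r\gg n^{-2}$, and to $\sqrt{\pi r}\,n^2/m$ for $r\ll n^{-2}$. For fixed $m$ and $N=n^C$ with $C$ large, the ratio $r=n^{-4}$ therefore finds the relevant tokens, while any ratio $r\ge n^{-3}$ never does. At this sample size, faster query-key learning has the opposite of its population effect.

## 5 The Cost of Sharpening at a Constant Ratio

Lowering the ratio saves samples, but it cannot make training efficient.

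**Theorem 3 (Every constant ratio is exponentially costly).** *There is an absolute constant $c>0$ with the following property. Let $m=o(n/\log n)$, $N\to\infty$ and $N\le e^{cn/m}$. For every choice of $r=r(n)>0$, with high probability,*
$$A(t)\le\tfrac12\qquad\text{whenever }\ \eta_{OV}\,t\le e^{cn}.$$

The obstruction lies in keeping the ratio constant. The same model learns the same data at polynomial cost under a schedule.

**Proposition 1 (Two phases suffice).** *Fix $\delta\in(0,1)$, and let $m\le n$ and $N=n^4$. Use $(\eta_{OV},\eta_{QK})=(1,0)$ until time $1$, and $(0,1)$ afterwards. With high probability, every sequence has relevant attention at least $1-\delta$ for all $t\ge C_\delta(n/m)^2$.*

## 6 General Orthogonal Data Setting

We now allow any $M\ge2$ and $b\ge1$, with relevant tokens drawn with replacement from their class. Let $\Pi$ project onto the span of the background support. The population trajectory satisfies $W_{OV}\Pi=0$ and $\Pi W_{QK}=0$ at all times.

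**Theorem 4 (The population line is unstable in general).** *Fix $M,b,m,r$, the embedding dimension, and a bounded zero-mean background distribution that is orthogonal to the class tokens and is not the point mass at zero. There are $c,C>0$ such that the following holds with high probability if $1\le N\le e^{cn}$. At some time with $\eta_{OV}t\le C\log(nN)$,*
$$\|W_{OV}\Pi\|+\|\Pi W_{QK}\|\ge c,$$
*while every sequence still has relevant attention at most $C/n$.*

So in every such instance, closely tracking the population trajectory until attention sharpens requires exponentially many samples.

## 7 Conclusion

The learning-rate ratio governs two effects: how quickly attention follows the signal, and how quickly it amplifies sampling noise. Population flow sees only the first. When relevant tokens are sparse, the second decides the outcome below the threshold (1). In this model, a guarantee of sharp relevant attention with polynomial samples and time is impossible at a constant ratio and possible with a schedule.

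## 8 Limitations

We study full-batch gradient flow in the collapsed single-layer model and report no experiments. The results do not address factorized circuits or adaptive optimizers. As in the source model, the query determines the label, and the permanent failure in Theorem 1 uses this. The sharp threshold is proved only for the instance of Section 3. Theorem 4 proves departure from the population line without identifying the limit. Theorem 2 shows that sharp relevant attention is reached, not that it persists. Our bounds on $\log N$ can differ by a constant factor when $m\le5$, or when $m$ is bounded and $r\asymp n^{-2}$.

## A Lemma 1 Proof

A class-$y$ context has $m$ tokens $s_y$ of score $u_y$, and $n(1\pm\zeta)/2$ tokens $\pm y\nu$ of score $\pm w_y$. The softmax denominator is $me^{u_y}+nP$, and the attended vector is $as_y+(1-a)\xi y\nu$. This gives the attention $a$ and the margin $\beta F$. Formula (4) follows from $\partial_w\log P=\xi$ and $\partial_w\xi=1-\xi^2$.

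The two rows of $W_{OV}$ have opposite gradients, so $\theta$ is trained at rate $2\eta_{OV}$. Hence the prefactor in (3) is $2\eta_{OV}/\beta$ for $(v,z)$ and $\eta_{QK}\beta$ for $(u,w)$. These agree because $\beta^2=2/r$.

At $z=w_\pm=0$, $F$ does not depend on $\zeta$, while $\partial_zF$ and $\partial_wF$ are proportional to $\zeta$. Their population averages vanish, and the remaining equations are the first two in (5). Dividing them gives $(1+\kappa e^{\bar u})\,d\bar u=\bar v\,d\bar v$, which integrates to the third. ∎

We will use the following consequence, with $\bar u$ viewed as a function of $\bar v$:
$$\sigma=\bar v+\frac1\kappa\int_0^{\bar v}e^{-\bar u(v)}\,dv.\tag{6}$$
We also note that $v_y$ is nonnegative and nondecreasing on every training set.

## B Theorem 1 Proof

By (2) and the hypothesis on $\Gamma$,
$$\rho\le\sqrt2,\qquad D\le1/\rho,\qquad \kappa\log n=o(\rho).\tag{7}$$

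### B.1 Preliminaries

**Clock.** Define $\tau$ by $d\tau/dt=(2\eta_{OV}/\beta)\hat E g(\beta F)$. Primes denote $d/d\tau$. Weight the training sequences in proportion to $g(\beta F)$. Let $G_y$ be the total weight of class $y$, so that $G_++G_-=1$, and let $\langle\cdot\rangle_y$ be the weighted average within that class. Then
$$\vartheta'=\sum_yG_y\langle\nabla F\rangle_y .$$
Since $|\nabla F|\le C(1+|\vartheta|)$, solutions are global. Also $\tau\to\infty$ as $t\to\infty$, since otherwise $\vartheta$ would stay bounded and $d\tau/dt$ would be bounded below. Define the class clocks $\sigma_y=\int_0^\tau G_y$.

**The training set.** By the entropy bound for binomial tails, there is $\zeta_0=\zeta_0(\varepsilon)\in[1/2,1)$ with $\Pr(|\zeta|>\zeta_0)\le2\cdot2^{-(1-\varepsilon/2)n}$. Write $Y=\sqrt n\,\zeta$, $\mu_y=\hat E_y\zeta$ and $\mu=(\mu_++\mu_-)/2$. For a constant $L$, consider these events:

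- **(a)** $|\zeta|\le\zeta_0$ on every training sequence.
- **(b)** In each class, $\hat E_ye^{Y^2/8}\le2$ and the empirical variance of $Y$ is within $N^{-1/4}$ of $1$.
- **(c)** $|\mu|\ge1/(L\sqrt{nN})$ and $|\mu_\pm|\le L/\sqrt{nN}$.

Event (a) has high probability by a union bound. Event (b) has high probability by Chebyshev's inequality and the bound $Ee^{sY^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$. By the central limit theorem, the limiting probability of (c) tends to one as $L\to\infty$.

It therefore suffices to prove the conclusions on (a)–(c), for each fixed $L$ and all large $n$, with $C_\varepsilon$ independent of $L$. Replacing $\nu$ by $-\nu$ if needed, assume $\mu>0$. We will obtain $\varsigma=1$.

**Reweighted averages.** We need a standard sub-Gaussian estimate.

**Lemma 2.** *Let $Ee^{Y^2/8}\le2$ and let $\psi$ be $\ell$-Lipschitz. Write $E_\psi$ for expectation after reweighting by $e^{\psi(Y)}$. Then $|E_\psi Y-EY|\le C\ell$. If $\ell\le1$, then also $E_\psi Y^2\le C$ and*
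$$E_\psi Y=EY+\operatorname{Cov}(Y,\psi)+O(\ell^2).$$

*Proof.* A centered $1$-Lipschitz function $\phi(Y)$ satisfies $|\phi(Y)|\le|Y|+E|Y|$. It is therefore sub-Gaussian, with $Ee^{s\phi}\le e^{Cs^2}$ for all $s$. Center $\psi$, so that $Ee^\psi\ge1$. Jensen's inequality gives
$$e^{\pm\ell(E_\psi Y-EY)}\le Ee^{\pm\ell(Y-EY)+\psi}\le e^{4C\ell^2},$$
which is the first claim. For $\ell\le1$, the others follow from $|e^\psi-1-\psi|\le\ell^2(|Y|+C)^2e^{|Y|+C}$. ∎

For $|\zeta|\le\zeta_0$ we have $\xi=\tanh(w_y+\operatorname{artanh}\zeta)$ and $P\ge\sqrt{1-\zeta_0^2}$. Hence, whatever the value of $w_y$,
$$a\le C\kappa e^{u_y}.\tag{8}$$

Suppose that $v_y,|w_y|,|z|$ are bounded and $u_y$ is bounded above. We have $\partial_\zeta\xi=P^{-2}$ and $\partial_\zeta\log P=O(|w_y|)$, so
$$\partial_\zeta F=(1-a)zP^{-2}+O(\kappa|w_y|).$$
Let $\psi$ be the logarithm of any of the weights $g$, $g(1-a)$ or $ga(1-a)$, where $g=g(\beta F)$. Since $(\beta\kappa+1)/n=o(1)$ by (7),
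$$\tfrac1n\,\partial_\zeta\psi=-D(1-g)(1-a)P^{-2}z+o(|w_y|).\tag{9}$$
Lemma 2, applied to the empirical law of $Y$ in class $y$, now gives
$$E_\psi\zeta=\mu_y+O(|z|/\rho)+o(|w_y|).\tag{10}$$
The bound on $|z|$ affects only the last error term.

### B.2 Sampling noise grows at the predicted rate

Let $\sigma_*=(1-\varepsilon/4)\sqrt{\pi/2}/\kappa$. Since $\bar u\le\bar v^2/2$, equation (6) shows that $\bar v\le K$ on $[0,\sigma_*]$ for some $K=K(\varepsilon)$. On this interval, $0\le\bar u\le K^2/2$ and $\bar a\asymp\kappa$.

Put $\omega=\min(n,N)^{-1/4}$ and $x_*=\omega/\sqrt n$, so that $|\mu_y|=o(x_*)$. Define
$$x_y=w_y+\mu,\qquad x=(x_++x_-)/2,\qquad R=z/x.$$
Let $\tau_1\le2\sigma_*$ be the first time at which one of the following fails:
$$\begin{gathered}\mu/2<x<x_*,\qquad|x_+-x_-|<x,\qquad|R|<4\rho,\\ \sigma_y<\sigma_*,\qquad|(v_y,u_y)-(\bar v,\bar u)(\sigma_y)|<1.\end{gathered}\tag{11}$$
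We show that the failure is $x=x_*$. Implicit constants in this subsection may depend on $L$.

Up to $\tau_1$, we have $|w_y|+|\mu_y|+D|z|=O(x)$. By (9), each $\psi$ is Lipschitz in $Y$ with constant $O(\sqrt n\,x)=O(\omega)$. In particular, $\langle Y^2\rangle_y=O(1)$.

**The classes stay balanced.** We have $P=1+O(|w_y\zeta|+w_y^2)$ and $|\xi|\le|\zeta|+|w_y|$. Thus, in the clock $\sigma_y$, the pair $(v_y,u_y)$ solves the differential equations (5) with an error $O(\kappa\omega/n)$. That vector field is $O(\kappa)$-Lipschitz in the region (11), and $\sigma_*=O(1/\kappa)$. Gronwall's inequality gives
$$|(v_y,u_y)-(\bar v,\bar u)(\sigma_y)|=O(\omega/n).$$
Write $\bar F=\bar a\bar v$. Since $\beta\kappa=o(n)$ and $\beta(\kappa|w_y|+|z|)=O(\omega\sqrt n)$, for all $|\zeta|\le\zeta_0$ we get
$$\beta F=\beta\bar F(\sigma_y)+O\big(\omega(1+|Y|)\big).\tag{12}$$
Let $H(\sigma)=\log g(\beta\bar F(\sigma))$. The function $\log g$ is $1$-Lipschitz, so (12) and (b) imply
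$$\log(G_+/G_-)=H(\sigma_+)-H(\sigma_-)+O(\omega).$$
Moreover,
$$-\frac{dH}{d\sigma}=\beta\big(1-g(\beta\bar F)\big)\,\bar a^2\big(1+(1-\bar a)^2\bar v^2\big)\asymp\beta\kappa^2.$$
Hence $(\sigma_+-\sigma_-)'=G_+-G_-$ has the sign opposite to $\sigma_+-\sigma_-$ whenever $\beta\kappa^2|\sigma_+-\sigma_-|\ge C\omega$. It follows that $\beta\kappa^2|\sigma_+-\sigma_-|=O(\omega)$ throughout, and so $G_y=1/2+O(\omega)$.

**The background equations.** Let $p_y=1-g(\beta\bar F(\sigma_y))\in[1/2,1]$. By (9) and (12),
$$\tfrac1n\,\partial_\zeta\psi=-Dp_yz+o(x)(1+|Y|).$$
Integrating in $\zeta$ and using (b) gives $\operatorname{Cov}(Y,\psi)=\sqrt n\,(-Dp_yz+o(x))$. The remainder in Lemma 2 is $O(nx^2)=o(\sqrt n\,x)$. Therefore
$$E_\psi\zeta=\mu_y-Dp_yz+o(x).$$
Also $\xi-\zeta=(1-\zeta^2)\sinh(w_y)/P$, so $E_\psi(\xi-\zeta)=w_y+o(x)$. Substitute these estimates into (4) and use $\kappa=o(\rho)$. With $p=(p_++p_-)/2$, we obtain
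$$z'=x-pDz+o(x),\qquad x_y'=z/2+o(\rho x),\tag{13}$$
and hence
$$R'=1-pDR-R^2/2+o(1),\qquad R(0)=0 .$$
By (2), $R'\le-1/2+o(1)$ at $R=3\rho$, and $R'\ge\varepsilon/8$ when $0\le R\le(1-\varepsilon/4)\rho$. So $0\le R\le3\rho$ throughout, and $R\ge(1-\varepsilon/4)\rho$ after time $\tau_0=8\rho/\varepsilon=O(1)$.

By (13), we have $(1-o(1))\mu\le x\le C\mu$ before $\tau_0$, and $x'/x\ge(1-\varepsilon/2)\rho/2$ afterwards. Integrating $(x_+-x_-)'=o(\rho x)$ then gives $x_+-x_-=o(x)$. Since $2x_*/\mu\le\sqrt N$ for large $n$,
$$\tau_1\le\tau_0+\frac{\log N}{(1-\varepsilon/2)\rho}\le\tau_0+(1-\varepsilon/2)\frac{\sqrt{2\pi}}\kappa .$$
Thus $\sigma_y(\tau_1)=(1/2+o(1))\tau_1<\sigma_*$.

Every condition in (11) other than $x<x_*$ therefore still holds at $\tau_1$. So $x(\tau_1)=x_*$ and $\tau_1>\tau_0$. At this time,
$$w_y\sim x_*,\qquad\rho x_*/2\le z\le3\rho x_*,\qquad v_y\le K+1,\qquad u_y\le K^2/2+1.\tag{14}$$

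### B.3 The background value becomes large

From here on, constants depend only on $\varepsilon$. Define
$$w_*=1+\operatorname{artanh}\zeta_0,\qquad c_0=\tfrac14\operatorname{sech}^2(2w_*),$$
$$Z_0=\max\{2K+8,\;4w_*/c_0\},\qquad U=K^2/2+2.$$
By (7), we can choose $T$ with $(\log n)/\rho\ll T\ll1/\kappa$. Follow the flow from $\tau_1$ until $z=Z_0$, or $z=0$, or some $w_y=x_*/2$, or time $T$ has elapsed. By (4) and (8), $v_y$ and $u_y$ increase by $O(\kappa T)=o(1)$ on this interval. So $v_y\le K+2$, $u_y\le U$ and $a=O(\kappa)$.

Write $z'=\sum_yG_yB_y$, where $B_y=\langle(1-a)\xi\rangle_y\ge-1$.

If $w_y\ge w_*$, then $\xi\ge\tanh1>3/4$, so $B_y\ge1/2$.

If $w_y<w_*$, then $1-\xi^2\ge4c_0$ and $4c_0w_y\le\xi-\zeta\le w_y$. Using (10), $|\mu_y|=o(w_y)$ and $\kappa=o(\rho)$, we obtain constants $c_1,C_1>0$ with
$$B_y\ge c_1w_y-C_1z/\rho,\qquad w_y'\ge G_y(c_1z-C_1\kappa w_y).\tag{15}$$
The second bound keeps $w_y\ge(1-o(1))x_*$. The bounds on $B_y$ give $z'>0$ near $z=0$. So neither $w_y=x_*/2$ nor $z=0$ occurs.

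Let $\lambda=c_1\rho/(4C_1)$ and consider the absolutely continuous function
$$\Phi=\sum_y\log\min(w_y,w_*)+\lambda^2\log z+c_1\lambda z.$$
Almost everywhere, $\Phi'=\sum_yG_y\Phi_y$, where $\Phi_y$ collects the terms from class $y$. If $w_y\ge w_*$, then $\Phi_y\ge c_1\lambda/2$. Otherwise, (15) and the arithmetic-geometric mean inequality give
$$\Phi_y\ge c_1\Big(\frac z{w_y}+\lambda^2\frac{w_y}z\Big)-C_1\kappa-\frac{C_1\lambda^2}\rho-c_1\lambda\ \ge\ \frac34c_1\lambda-C_1\kappa\ \ge\ \frac{c_1\lambda}2 .$$
So $\Phi'\ge c_1\lambda/2$, whatever the class weights are.

We have $x_*\ge n^{-3/4}$ and $\rho\ge1/n$, so (14) gives $\Phi(\tau_1)\ge-C\log n$. Also $\Phi\le C$ while $z\le Z_0$. Thus the interval has length $O((\log n)/\rho)=o(T)$, and it ends at a time $\tau_2$ with $z=Z_0$.

### B.4 Attention never returns

We claim that for all $\tau\ge\tau_2$,
$$z>Z_0/2,\qquad v_y<z/2,\qquad u_y<U+1,\qquad w_y>0.\tag{16}$$
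These hold at $\tau_2$. While they hold, $a=O(\kappa)$ by (8), and (4) gives the following.

- If $w_y<w_*$, then $w_y'\ge c_0G_yz$ and $u_y'\le C\kappa G_yz$.
- If $w_y\ge w_*$, then $z\xi>v_y$. Hence $u_y'\le0$, $w_y'\ge\frac12G_yz\langle1-\xi^2\rangle_y$ and $B_y\ge1/2$.

So $w_y$ increases, and $\int G_yz\,\mathbf 1\{w_y<w_*\}\,d\tau\le w_*/c_0$. It follows that $u_y\le U+O(\kappa)$ and
$$\sum_y\int G_y\mathbf 1\{w_y<w_*\}\,d\tau\le\frac{4w_*}{c_0Z_0}\le1 .$$
Consequently,
$$z\ge Z_0-\tfrac32+\tfrac12(\tau-\tau_2),\qquad v_y\le K+2+C\kappa(\tau-\tau_2).$$
These bounds prevent any condition in (16) from failing. This proves the claim and shows that $z\to\infty$.

We now have $u_y\le U+1$ at all times. By (8) and Chebyshev's inequality,
$$A(t)\le C\kappa+\Pr(|\zeta|>\zeta_0)\le C\kappa+4/n .$$
This proves part 1.

For part 2, fix $n$ and suppose that some $w_y$ stays bounded. The lower bounds on $w_y'$ force $\int G_y<\infty$. Then $\int G_{-y}=\infty$, and the same bounds force $w_{-y}\to\infty$. On training sequences of class $-y$, this gives $F/z\to1$. In class $y$, the ratio $F/z\le\max(1/2,\xi)$ stays bounded away from $1$. As $z\to\infty$, we get $G_y\to1$, a contradiction.

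So both $w_\pm\to\infty$. For every $\zeta>-1$ we then have $a\to0$, $\xi\to1$ and $F\to\infty$. The attention on copies of $y\nu$ is $(1-a)(1+\xi)/2$, which tends to $1$. Finally, $\Pr(\zeta=-1)=2^{-n}$. ∎

## C Theorem 2 Proof

Constants may depend on $\delta$ and $k$. We use the population clock $\sigma$ for both flows. Write $\bar\vartheta$ for the population trajectory, $\bar g=g(\beta\bar a\bar v)$, and $p=1-\bar g\in[1/2,1]$.

**The horizon.** Let $\sigma_\delta$ be the time at which $\bar a=1-\delta/2$. Up to that time, $\kappa e^{\bar u}\le2/\delta$, so (5) gives $\bar v^2=O(\log(1/\kappa))$. As $\kappa\to0$, (5) also gives $e^{-\bar u(v)}\to e^{-v^2/2}$ and $e^{-\bar u(v)}\le(1+v^2/4)^{-1}$. By (6) and dominated convergence,
$$\sigma_\delta\le(1+o(1))\sqrt{\pi/2}/\kappa .\tag{17}$$

**Linearization.** The empirical flow is
$$\frac{d\vartheta}{d\sigma}=\sum_y\hat E_y\Big[\frac{g(\beta F)}{\bar g}\,\nabla F\Big].$$
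Since $\beta\le\sqrt2\,n^{k/2}$, there is $C_0$ such that the integrand has second derivatives at most $n^{C_0}$ within distance $n^{-C_0}$ of $\bar\vartheta$, uniformly in $\zeta\in[-1,1]$. At $\bar\vartheta$, the integrand and its Jacobian are polynomials in $\zeta$ of degree at most two, with coefficients at most $n^{C_0}$.

By Chebyshev's inequality, with probability $1-O(1/n)$ the first two empirical moments of $\zeta$ in each class are within $N^{-1/2}$ of their expectations. Then $\mathcal E=\vartheta-\bar\vartheta$ satisfies, while $|\mathcal E|\le n^{-C_0}$,
$$\frac{d\mathcal E}{d\sigma}=J\mathcal E+O\big(n^{C_0}(N^{-1/2}+|\mathcal E|^2)\big),\qquad J=\sum_yE_y\big[\nabla^2F-\beta p\,\nabla F\nabla F^\top\big]_{\bar\vartheta}.\tag{18}$$

**The top eigenvalue.** Drop the bars on $a$ and $v$. The symmetric matrix $J$ does not couple $(v_\pm,u_\pm)$ with $(z,w_\pm)$, because the coupling terms are odd in $\zeta$. By (4), the first block has top eigenvalue at most $a(1+v)$. For the second block and $n\ge2$,
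$$\chi:=E\,\partial_z\partial_wF=(1-a)\Big(1-\frac{1-a}n\Big),\qquad E\,\partial_w^2F=-a(1-a)v\Big(1-\frac{2(1-a)}n\Big)\le0.$$
For a perturbation $(z,w_+,w_-)$, put $w=(w_++w_-)/2$ and $Z=(1-a)|z-avw|$. The quadratic form of this block is at most
$$\sum_y\big[2\chi zw_y-pD(1-a)^2(z-avw_y)^2\big]\le4Z|w|-2pDZ^2+4avw^2 .$$
Let $\rho_p>0$ solve $\rho_p^2+2pD\rho_p=2$. By (2), $\rho_p\le\min(\sqrt2,\rho/p)$. The arithmetic-geometric mean inequality gives
$$4Z|w|-2pDZ^2\le\rho_p(Z^2+2w^2)\le\rho_p(1+av)^2(z^2+w_+^2+w_-^2).$$
Thus
$$\lambda_{\max}(J)\le\rho_p+C(a+av+a^2v^2).$$
The last three terms have integral $O(\log n)$ over $[0,\sigma_\delta]$. Indeed, $a\,d\sigma=dv$, $v^2=O(\log n)$, and $\int av\,dv=\int\kappa e^{\bar u}\,d\bar u\le2/\delta$.

By (17) and $\rho_p\le2\rho$, we always have $\int\rho_p\,d\sigma\le(1+o(1))\Gamma$. This improves to $(1+o(1))\Gamma/2$ in two cases.

- If $D\to0$, then $\rho_p\sim\rho$ uniformly.
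- If $Dm=\beta\kappa\to\infty$, then $av\ge\kappa^2\sigma/4$ gives $p\to1$ uniformly on $\kappa\sigma\ge(\beta\kappa)^{-1/2}$. The remaining interval has length $o(1/\kappa)$.

If $m+|\log(rn^2)|\to\infty$, every subsequence has a further subsequence in one of these cases. So the improved bound holds.

**Conclusion.** While $|\mathcal E|\le n^{-C_0-2}$, the quadratic term in (18) is $O(n^{-2}|\mathcal E|)$, and $\sigma_\delta=O(n)$. Gronwall's inequality yields
$$|\mathcal E|\le n^{C_2}N^{-1/2}e^{(1+o(1))\Gamma/2}$$
for a constant $C_2$, with $2\Gamma$ in place of $\Gamma$ in the general case. For $C$ large enough, the assumption on $N$ makes this $o(n^{-C_0-2})$. The estimate therefore holds up to $\sigma_\delta$. At that time $a=1-\delta/2+o(1)$, uniformly in $\zeta$. ∎

## D Theorem 3 Proof

Take $c\le1/16$. By passing to subsequences, we may treat $\beta\le n$ and $\beta>n$ separately.

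If $\beta\le n$, then $\rho\ge\sqrt3-1$ and $\Gamma\ge n/m$. Theorem 1 with $\varepsilon=1/2$ gives $\sup_tA(t)=o(1)$.

Now let $\beta>n$. By Hoeffding's inequality, with high probability every training sequence has $|\zeta|\le1/2$. For two sequences of the same class with $|\zeta|\le1/2$, the values of $P$ differ by a factor of at most $3$. So do the odds $a/(1-a)$.

Let $\gamma<1/100$ be a small absolute constant. Let $T$ be the first time at which $\eta_{OV}t=e^{\gamma^3\beta/4}$, or $|z|=1$, or some training sequence has $a=1/5$. We rule out the last two possibilities.

Call a training sequence *active* at a given time if $F\le\gamma^3$. Since $av_y\le F+|z|$, formula (4) gives $|\nabla F|\le C(1+F)$ for inactive sequences. Hence $g(\beta F)|\nabla F|\le Ce^{-\gamma^3\beta/2}$ for them. By (3), their contribution to the motion on $[0,T]$ has total length $o(1)$.

**The coordinate $z$ stays small.** Consider an active sequence at a time when $z\ge\gamma$. We use
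$$\partial_wF=(1-a)\big[z(1-(1-a)\xi^2)-av_y\xi\big].$$

- If $\xi\le0$, then $\partial_zF\le0\le\partial_wF$.
- If $\xi>0$, then $av_y\le\gamma^3$ and $\xi\le2\gamma^2$. So $|w_y|\le1$, $\partial_zF\le2\gamma^2$ and $\partial_wF\ge\gamma/4$.

Since $\operatorname{sech}^21>0.4$, both cases give $\partial_zF\le20\gamma\operatorname{sech}^2(w_y)\,\partial_wF$. Therefore
$$z-20\gamma(\tanh w_++\tanh w_-)$$
increases by at most $o(1)$ on any interval where $z\ge\gamma$. It follows that $z\le81\gamma+o(1)$. By the symmetry $\nu\mapsto-\nu$, we have $|z|\le82\gamma<1$ on $[0,T]$.

**Attention stays below $1/5$.** Suppose that a sequence of class $y$ has $a=1/5$ at time $T$. Let $t_1$ be the last earlier time at which it had $a=1/10$. Its log-odds increase by $\log(9/4)$ on $[t_1,T]$, at speed at most $|du_y/dt|+|dw_y/dt|$. On this interval, every training sequence of class $y$ has $a\ge1/28$.

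Whenever such a sequence is active, $v_y\le28(\gamma^3+82\gamma)\le C\gamma$. By (4), it then satisfies
$$|\partial_uF|+|\partial_wF|\le C\gamma\,\partial_vF .$$
The coordinate $v_y$ is nondecreasing, and active sequences of class $y$ exist on this interval only while $v_y\le C\gamma$. So they change the log-odds by at most $C\gamma^2$ in total. We get $\log(9/4)\le C\gamma^2+o(1)$, which is false for small $\gamma$.

Thus all training sequences have $a<1/5$ while $\eta_{OV}t\le e^{\gamma^3\beta/4}$. Fresh sequences with $|\zeta|\le1/2$ then have $a\le3/7$, so $A(t)\le3/7+2e^{-n/8}\le1/2$ for large $n$. Taking $c=\gamma^3/4$ completes the proof. ∎

## E Proposition 1 Proof

Use the coordinates of Section 4 with $\beta=1$. Formula (4) is unchanged. With high probability, all training sequences have $|\zeta|\le1/2$, and the class means $\mu_y=\hat E_y\zeta$ satisfy $|\mu_+|+|\mu_-|\le n^{-9/4}=o(\kappa^2)$.

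In the first phase, $a=a_0=\kappa/(1+\kappa)$ and $\xi=\zeta$, and
$$\frac{dv_y}{dt}=a_0\hat E_yg(F),\qquad\frac{dz}{dt}=(1-a_0)\sum_y\hat E_y[g(F)\zeta].$$
Here $|F|\le3$, so $v_y(1)\asymp\kappa$. Since $g$ is decreasing, $z\zeta g(F)\le z\zeta g(a_0v_y)$. Hence $z\,dz/dt\le|z|(|\mu_+|+|\mu_-|)$, which gives $|z(1)|=o(\kappa^2)$.

In the second phase, $v_y$ and $z$ are frozen, $g(F)\asymp1$, and $v_y-z\xi\asymp\kappa$. So $u_y$ increases. At $w_y=\pm1$, every training sequence has $\pm\xi\ge0.4$ and $a\ge c\kappa$. Thus $\pm av_y\xi\ge c\kappa^2>|z|$, and $dw_y/dt$ points inward. It follows that $|w_y|\le1$ forever, and so $e^{-1}\le P\le e$ for every $\zeta$.

Put $S=\kappa e^{u_y}$. By (4), $du_y/dt\ge c\kappa S/(1+S)^2$. Equivalently,
$$\frac d{dt}\Big(S+2\log S-\frac1S\Big)\ge c\kappa .$$
Starting from $S=\kappa$, we reach $S\ge e/\delta$ within time $C_\delta\kappa^{-2}$. From then on, $a\ge1/(1+\delta)\ge1-\delta$ on every sequence. ∎

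## F Theorem 4 Proof

Set $\eta_{OV}=1$. Let $\Sigma$ be the background covariance, which is positive definite on the range of $\Pi$. Let $q_y$ be the query of class $y$, and let $Q=I_M-\mathbf 1\mathbf 1^\top/M$. Define $B=(Z,\Omega)$, where $Z=W_{OV}\Pi$ and row $y$ of $\Omega$ is $\sqrt{b/r}\,\Pi W_{QK}q_y$. We regard all rows as vectors in the range of $\Pi$.

For a sequence, let $\tilde x$ and $V$ be the mean and covariance of its tokens under attention. Let $d$ be its one-hot label minus its predicted distribution. The queries are orthogonal with squared norm $1/b$. With $\lambda=\sqrt{r/b}/M$, the flow of $B$ is
$$\frac{dZ}{dt}=\hat E\big[d\,(\Pi\tilde x)^\top\big],\qquad\frac{d\Omega_y}{dt}=\lambda\,\hat E_y\big[\Pi VW_{OV}^\top d\big].\tag{19}$$

Work in the region where $|B|\le c_0$ and the remaining blocks $W_{OV}(I-\Pi)$ and $(I-\Pi)W_{QK}$ have norm at most $1$. Here $c_0\le1$ is a constant chosen below. All scores are bounded in this region, so relevant attention is $O(1/n)$. Hence $(I-\Pi)\tilde x$ and $(I-\Pi)V$ are $O(1/n)$. The remaining blocks therefore move at speed $O(1/n)$, and cannot leave the region before time $c'n$ for a constant $c'>0$.

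We expand (19) around $B=0$. Its second derivatives are bounded uniformly in $n$, because the tokens are bounded. Let $\bar\nu$ and $\hat\Sigma$ be the unweighted mean and covariance of the background tokens of a sequence.

**Constant term.** At $B=0$, the relevant attention and $d$ depend only on the label and the multiset of relevant tokens. Call this the *type* of the sequence. There are boundedly many types, and they are independent of the background. The vector field at $B=0$ is $(H,0)+O(\Delta/n)$, where
$$H=\hat E\big[Q\mathbf e_y\bar\nu^\top\big],\qquad\Delta=\sum_{\text{types}}\big|\hat E[\mathbf 1_{\text{type}}\,\bar\nu]\big|,$$
and $\mathbf e_y$ is the one-hot label. We have $E\Delta=O((nN)^{-1/2})$, and $\sqrt{nN}\,H$ converges in law to a nonzero Gaussian matrix. So with high probability,
$$|H|\ge n^{-1/4}(nN)^{-1/2},\qquad\Delta\le n^{1/4}(nN)^{-1/2}.$$
The constant term is then $(H,0)+o(|H|)$.

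**Linear term.** Differentiating (19) at $B=0$ gives the symmetric operator
$$J(Z,\Omega)=\lambda\,(Q\Omega\Sigma,\;QZ\Sigma),$$
up to an error $O(1/n+\hat E|\bar\nu|+\hat E\|\hat\Sigma-\Sigma\|)$. This error has expectation $O(n^{-1/2})$, so it is $o(1)$ with high probability.

**Growth.** Let $\lambda_0$ be the smallest positive eigenvalue of $J$. Put $B_0=(0,H\Sigma^{-1}/\lambda)$. Since $QH=H$, we have $JB_0=(H,0)$. For small enough $c_0$ and large $n$, the vector $\Theta=B+B_0$ satisfies
$$\Big|\frac{d\Theta}{dt}-J\Theta\Big|\le\frac{\lambda_0}{10}\big(|\Theta|+|B_0|\big).$$
Split $\Theta=\Theta_++\Theta_-$ along the positive and nonpositive eigenspaces of $J$. Initially $|\Theta_+|=|\Theta_-|=|B_0|/\sqrt2$. While $|\Theta_-|\le2|\Theta_+|$ and $|B_0|\le2|\Theta_+|$, the error is at most $\lambda_0|\Theta_+|/2$. Hence, almost everywhere,
$$\frac{d|\Theta_+|}{dt}\ge\frac{\lambda_0}2|\Theta_+|\ge\frac{d|\Theta_-|}{dt}.$$
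Both conditions therefore persist, and $|\Theta_+|\ge|B_0|e^{\lambda_0t/2}/\sqrt2$ while the trajectory stays in the region.

Thus the trajectory leaves the region by time $C\log(nN)$. If $N\le e^{cn}$ with $c$ small, this is earlier than $c'n$, so it leaves through $|B|=c_0$. Since $|B|\le C(\|W_{OV}\Pi\|+\|\Pi W_{QK}\|)$, the theorem follows. ∎
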